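# Universal Band Portfolios With and Without Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band portfolio leaves its holdings alone while their ratios stay within fixed limits, and otherwise trades just enough to restore those limits. Constant rebalanced portfolios are the bands of width zero, and wider bands can earn exponentially more. Blum and Kalai (1999) showed that, with $m$ stocks, $n$ periods and a fixed percentage commission, an on-line investor can guarantee a fraction of order $n^{-(m-1)}$ of the wealth of the best constant rebalanced portfolio. We improve both the benchmark and the exponent. Against any $d$-dimensional polyhedral family of bands we guarantee a fraction of order $n^{-d/2}$, uniformly in the commission, and we prove that this order is optimal. In particular, the order is $n^{-m/2}$ when both a target portfolio and a tolerance around it are chosen in hindsight. We also show that no such guarantee exists against investors who trade all the way back to their target. We end with an application to independent two-stock markets, where our algorithm comes within $\ln n+O(1)$ of the expected log wealth of every on-line strategy.

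**Keywords:** universal portfolios, no-trade regions, regret bounds, competitive analysis, transaction costs

## 1. Introduction

A *band portfolio* fixes, for each ordered pair of stocks, an upper limit on the ratio of the amounts held in them. It trades only when the market breaks a limit, and then only to the edge of the permitted region. If the limits permit just one distribution of wealth, we get a constant rebalanced portfolio (CRP). On-line strategies that compete with the best CRP in hindsight are known both without commission (Cover, 1991; Cover & Ordentlich, 1996) and with it (Blum & Kalai, 1999). Under commission, however, good investors generally keep a no-trade region of positive width (Davis & Norman, 1990), so the best CRP can be a weak benchmark.

For an example, let the commission be $c>0$ and put $r=1+c$. The first stock never moves. The second is multiplied by $r$ three times, then divided by $r$ three times, and so on. After commission, one rise and one fall multiply the wealth of the CRP $(b_1,b_2)$ by
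$$\frac{1+c}{(1+cb_1)(1+cb_2)}\le 1,$$
so no CRP grows. Now keep the ratio of the second holding to the first in $[1/r,r]$, starting at $1/r$. This band trades only after every third move. Every six periods its wealth is multiplied by $(1+r)^2/(4r)>1$.

In Section 2 we define bands for any number of stocks and establish four properties of their trades. Section 3 gives our algorithm and analyzes it without commission, and Section 4 adds the commission. For $m$ stocks and $n$ periods, the main theorem of Blum and Kalai (1999) gives
$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\ge\frac1{((1+c)n+1)^{m-1}}.$$
For a $d$-dimensional family of bands, our algorithm achieves
$$\frac{\text{wealth of ENVELOPE}_c}{\text{wealth of best band in the family}}\ge\frac1{C\,n^{d/2}},$$
where $C$ depends only on the family. For every family and every $c\in[0,1]$, this is optimal up to the value of $C$. The main cases are these.

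| Chosen in hindsight | $d$ | Optimal order of the ratio |
|---|---|---|
| A CRP | $m-1$ | $n^{-(m-1)/2}$ |
| A target and a tolerance | $m$ | $n^{-m/2}$ |
| A target and one tolerance per stock ($m\ge3$) | $2m-1$ | $n^{-(2m-1)/2}$ |
| An arbitrary band | $m(m-1)$ | $n^{-m(m-1)/2}$ |

The first row halves the exponent of Blum and Kalai, and matches the commission-free optimum (Ordentlich & Cover, 1998). The other rows are our main contribution. In the second, the benchmark can be exponentially richer than the best CRP, yet the exponent is smaller than $m-1$ for $m\ge3$ and equal to it for $m=2$.

Our constants are large, and we make no claim about running time. The algorithm is told $n$; without this information we lose a further factor $O((\ln\ln n)^d)$. Dividing the initial dollar among UNIVERSAL$_c$ and the four versions of our algorithm gives all five guarantees at once, up to a factor of five.

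The closest earlier work on bands is that of Iyengar (2005), who showed for two stocks that one can match the asymptotic growth rate of every interval policy. Logarithmic regret for estimated bands in a parametric stochastic model appears in arXiv:2612.17402. We know of no earlier determination of the worst-case exponent for bands of positive width, and of no earlier worst-case guarantee for them when $m\ge3$.

Several of our tools are borrowed. We track all competitors at once, as Cover does. Replacing commission by shadow prices is standard in finance (Jouini & Kallal, 1995). Bounding the maximum of a likelihood through moments of its increments is a method of Ibragimov and Has'minskii (1981), and we use Morrey's inequality for this purpose. The lower bound follows Shtarkov (1987) and Rissanen (1984). The new steps are a pooling argument that controls a band's dependence on its whole past, and an envelope that turns this control into an affordable strategy.

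In Section 5 we show that trading only to the edge matters: a one-parameter family of rules that trade back to the target already admits no universal strategy. Section 6 applies our algorithm to independent markets.

## 2. Notation and definitions

We mostly follow Blum and Kalai (1999). There are $m\ge2$ stocks and $n\ge1$ periods. The vector $x_t\in\mathbb R_+^m$ lists the price relatives of period $t$, which may be zero. *Holdings* are vectors $h\in\mathbb R^m_+$ of dollar amounts, with wealth $|h|=\sum_jh_j$. Inequalities between vectors, and the product $x\circ h$, are coordinatewise. We write $e_j$ for the $j$th unit vector and $z_+=\max(z,0)$. A lower bound on a ratio of wealths is read with the denominator cleared.

### 2.1. Commission

A commission $0\le c\le1$ is charged on purchases. Thus $u\in\mathbb R_+^m$ is *affordable* from $h$ if $|u|+c\sum_j(u_j-h_j)_+\le|h|$. Equivalently,
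$$\pi\cdot u\le\pi\cdot h\qquad\text{for every }\pi\in[1,1+c]^m. \tag{1}$$
We call $\pi$ a vector of *shadow prices*.

A strategy starts with holdings $h_0$ of its choice, where $|h_0|=1$. In period $t$ it moves to some $u_t$ affordable from $h_{t-1}$, and ends with $h_t=x_t\circ u_t$. Its final wealth is $|h_n|$. (Charging for one last rebalancing would change this by a factor of at most $1+c$.) The strategy is *non-anticipating* if $h_0$ is fixed and $u_t$ depends only on $x_1,\dots,x_{t-1}$.

### 2.2. Bands

A *band matrix* is a real $m\times m$ matrix $\rho$ with $\rho_{ii}=0$ and $\rho_{ik}\le\rho_{ij}+\rho_{jk}$. Its no-trade region is
$$K_\rho=\{u\in(0,\infty)^m:\ u_i\le e^{\rho_{ij}}u_j\text{ for all }i,j\}.$$
The triangle inequality loses no generality, since any feasible system of ratio limits can be tightened to satisfy it. It also shows that $(e^{-\rho_{ij}})_j\in K_\rho$ for every $i$.

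Let $\psi_j(z)$ be the cash needed to change holding $j$ by $z$. We use the *true costs* $\psi_j(z)=z+cz_+$, and also the *shadow costs* $\psi_j(z)=\pi_jz$ for $\pi\in[1,2]^m$. A vector $u\in K_\rho$ is a *rebalancing* of $h\ne0$ if there are payments $f_{ij}\ge0$, for $i\ne j$, such that
$$\psi_j(u_j-h_j)=\sum_if_{ij}-\sum_if_{ji},\qquad f_{ij}>0\ \Rightarrow\ u_i=e^{\rho_{ij}}u_j. \tag{2}$$
In words, money goes from stock $i$ to stock $j$ only if their ratio ends exactly at its limit. Summing over $j$ shows that sales pay for purchases.

Our analysis rests on four properties. The first two compare rebalancings.

1. *The rebalancing exists and is unique. Call it $F(h,\rho)$ for true costs and $G_\pi(h,\rho)$ for shadow costs, and let both be $0$ at $h=0$. Both maps are positively homogeneous and nondecreasing in $h$.*
2. *For every $\pi\in[1,1+c]^m$ we have $F(h,\rho)\le G_\pi(h,\rho)$. Equality holds for some such $\pi$, depending on $h$ and $\rho$.*

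**Proof:** For existence, minimize $\sum_j\int_0^{y_j}\psi_j(e^z-h_j)\,dz$ subject to $y_i-y_j\le\rho_{ij}$. The constraints bound all differences of coordinates. Since $h\neq0$, the objective tends to infinity when the coordinates tend together to $+\infty$ or to $-\infty$. So a minimizer exists. Its Kuhn–Tucker conditions are (2), with $u_j=e^{y_j}$ and multipliers $f_{ij}$.

Next, suppose $(u,f)$ solves (2) for $(h,\psi)$ and $(\tilde u,\tilde f)$ solves it for $(\tilde h,\tilde\psi)$, where $h\le\tilde h$ and $\tilde\psi_j\le\psi_j$ pointwise. We claim that $S=\{j:u_j>\tilde u_j\}$ is empty.

If $f_{ij}>0$ and $j\in S$, then $u_i=e^{\rho_{ij}}u_j>e^{\rho_{ij}}\tilde u_j\ge\tilde u_i$, so $i\in S$. Thus $f$ pays nothing into $S$ from outside. If $\tilde f_{ij}>0$ and $i\in S$, then $\tilde u_j=e^{-\rho_{ij}}\tilde u_i<e^{-\rho_{ij}}u_i\le u_j$, so $j\in S$. Thus $\tilde f$ pays nothing out of $S$. A nonempty $S$ would therefore give
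$$0\le\sum_{j\in S}\tilde\psi_j(\tilde u_j-\tilde h_j)<\sum_{j\in S}\psi_j(u_j-h_j)\le0.$$

The claim gives uniqueness and monotonicity. It also gives $F\le G_\pi$, because $\pi_jz\le z+cz_+$. Homogeneity is clear from (2). For equality in Property 2, take $\pi_j=1+c$ on the stocks that $F$ buys and $\pi_j=1$ on the rest. □

The *band portfolio* with matrix $\rho$ uses $u_t=F(h_{t-1},\rho)$. When $\rho_{ij}=\ln(b_i/b_j)$, it is the CRP $b$ with the optimal rebalancing of Blum and Kalai. For two stocks, it keeps the share of the first stock in an interval, moving to the nearer endpoint when necessary.

The other two properties describe $G_\pi$. A *forest* $T$ is a set of ordered pairs of stocks that has no cycle when directions are ignored; two opposite pairs count as a cycle. We call its components, including isolated stocks, *pools*.

Suppose $y_a-y_b=\rho_{ab}$ for every $(a,b)\in T$. For $i,j$ in one pool, this determines $y_i-y_j$ as a linear form $\ell_{ij}(\rho)$, namely a signed sum of entries of $\rho$ along the path from $i$ to $j$. We call the finitely many forms that arise from forests *path forms*. For $j$ in a pool $A$, set
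$$q_j(\rho)=\frac{\pi_je^{y_j}}{\sum_{i\in A}\pi_ie^{y_i}},\qquad G^T_\pi(h,\rho)_j=\frac{q_j(\rho)}{\pi_j}\sum_{i\in A}\pi_ih_i. \tag{3}$$
This smooth map collects the shadow value of each pool and divides it in proportions $q_j$ that do not depend on $h$.

3. *For every $h\neq0$ and $\rho$, there is a forest $T$ with $G_\pi(h,\rho)=G^T_\pi(h,\rho)$.*
4. *Let $h(s)\ne0$ and $\rho(s)$ be Lipschitz on a compact box. Then $u(s)=G_\pi(h(s),\rho(s))$ is Lipschitz. For each coordinate $k$ and almost every $s$, there is a forest $T$ such that $u$ and $G_\pi^T(h(\cdot),\rho(\cdot))$ have the same value and the same $k$th partial derivative at $s$.*

**Proof:** Choose payments in (2) with minimal support. If the support contained a cycle, we could push money around it, leaving all net payments unchanged, until one payment vanished. So the support is a forest. Its ratio constraints hold with equality, and each pool keeps its shadow value. This is (3), and Property 3 follows.

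The map $G_\pi$ is continuous for $h\neq0$. Indeed, along a convergent sequence of arguments, the rebalancings stay in a compact subset of $(0,\infty)^m$ and the forest-supported payments stay bounded. Every limit point solves (2), and the rebalancing is unique.

The finitely many functions $G_\pi^T(h(\cdot),\rho(\cdot))$ have a common Lipschitz constant $L$. By continuity, near a given $s$ the function $u$ can agree only with those that it agrees with at $s$. Hence $\|u(s')-u(s)\|\le L\|s'-s\|$ for all $s'$ near $s$. As this holds at every point of a convex set, $u$ is Lipschitz.

Almost every $s$ is an interior point where $h$, $\rho$ and $u$ are differentiable. Some single forest represents $u$ along a sequence $s+\varepsilon e_k$ with $\varepsilon\downarrow0$. That forest gives the required value and derivative. □

### 2.3. Families of bands

A *family* $\mathcal B$ is a polyhedral cone of band matrices, of dimension $d\ge1$. The *wealth of the best band* is the supremum of final wealth over $\rho\in\mathcal B$ and over all initial distributions $h_0$.

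The first three rows of the table are the families given, for $i\neq j$, by
$$\rho_{ij}=\beta_i-\beta_j,\qquad \rho_{ij}=\beta_i-\beta_j+\tau,\qquad \rho_{ij}=\beta_i-\beta_j+\tau_i+\tau_j.$$
Here $\beta\in\mathbb R^m$ is the logarithm of the target, and the tolerances are nonnegative. The fourth row is the cone of all band matrices. The wealth of a CRP is continuous in its weights, so all four benchmarks also dominate CRPs with zero weights.

A *chart* consists of $w_1,\dots,w_d\in\mathcal B$ such that, for every path form $\ell$, the nonzero numbers among $\ell(w_1),\dots,\ell(w_d)$ have the same sign and have absolute value at least $1$. It covers the matrices
$$\rho(s)=\sum_{k=1}^d2\ln(1/s_k)\,w_k,\qquad s\in(0,1]^d.$$

Finitely many charts cover $\mathcal B$. To see this, cut $\mathcal B$ by the hyperplanes $\ell=0$. Each piece is a finitely generated cone. By Carathéodory's theorem, it is a finite union of cones with at most $d$ generators. Pad each list of generators with zeros, and scale the generators up as needed.

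Fix such a cover. Let $J$ be the number of charts, and let $M\ge1$ bound every $|\ell(w_k)|$. Neither depends on $c$ or $n$. For CRPs we may take $J=m!$ and $M=1$, with one chart for each ordering of the $\beta_i$. For all bands on two stocks we may take $J=3$ and $M=1$, using consecutive pairs from
$$(\rho_{12},\rho_{21})=(1,-1),\ (1,0),\ (0,1),\ (-1,1).$$

## 3. Analysis without commission

In this section $c=0$, so $F=G_\pi$ with $\pi=(1,\dots,1)$.

Cover's algorithm holds, in each stock, the average of what its competitors hold there. An average gives little credit to a narrow peak, and the holdings of a band need not be smooth in its parameters. We therefore cover the competitors' holdings from above by a function that is charged for its slope as well as its height. We then hold the least possible charge.

Put
$$\lambda=\frac1{M\sqrt{8mn}},\qquad\sigma=2M\lambda=\frac1{\sqrt{2mn}}\le\frac12,\qquad Q=[\sigma,1]^d.$$
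For a positive Lipschitz function $g$ on $Q$, and a bounded nonnegative function $v$ on $Q$, define
$$\Psi(g)=\int_Qg(s)\,\frac1d\sum_{k=1}^d\cosh\big(\lambda\,\partial_k\ln g(s)\big)\,ds,\qquad N(v)=\inf_{g\ge v}\Psi(g).$$
The infimum is over positive Lipschitz $g$. Note that $N(1)\le1$ and that $N(av)=aN(v)$ for $a\ge0$.

**Definition 1 (ENVELOPE).** For each chart and each $s\in Q$, simulate the band $\rho(s)$ starting with one dollar in every stock:
$$h_0(s)=(1,\dots,1),\qquad u_t(s)=F(h_{t-1}(s),\rho(s)),\qquad h_t(s)=x_t\circ u_t(s).$$
During period $t$, ENVELOPE holds in stock $j$ the sum over the charts of
$$\frac{(1+1/n)^{-t}}{mJ}\,N(u_{tj}). \tag{4}$$

Any money left over may be discarded. Scaling (4) up to the largest affordable multiple instead can only increase the wealth.

**Theorem 1.** *Without commission, ENVELOPE can afford its trades, and*
$$\frac{\text{wealth of ENVELOPE}}{\text{wealth of best band in }\mathcal B}\ge\frac1{emJ\,\big(62\,dM\sqrt{mn}\big)^{d}}$$
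*in every market of $m$ stocks and $n$ periods.*

**Proof:** We show that trading barely increases the total charge $\Psi$, while any peak forces a large charge. For use in the next section, Steps 1, 2 and 4 allow any $\pi\in[1,2]^m$. Fix a chart.

*Step 1: the proportions within a pool.* Fix a forest, a pool $A$, a coordinate $k$ and $s\in(0,1]^d$. Let $\xi_j=\partial_k\ln q_j(\rho(s))$. We claim that
$$\sum_{j\in A}q_j\xi_j=0,\qquad|\xi_j|\le\frac{2M}{s_k},\qquad\sum_{j\in A}q_j\xi_j^2\le8mM^2, \tag{5}$$
and that
$$\xi_j\ge-4ms_k\qquad\text{if }s_k\le\tfrac12. \tag{6}$$

Since $\ell_{ij}=y_i-y_j$, we can pick $o\in A$ such that $z_j=\ell_{oj}(w_k)\ge0$ for all $j\in A$. Then
$$\frac{q_j}{q_o}=\frac{\pi_j}{\pi_o}\prod_{l=1}^ds_l^{2\ell_{oj}(w_l)},\qquad\text{so}\qquad\xi_j=\frac2{s_k}(z_j-\bar z),\quad\text{where }\bar z=\sum_{i\in A}q_iz_i.$$
This gives the first two parts of (5).

If $z_j\ne0$, the definition of a chart gives $1\le z_j\le M$, and all exponents in the product are nonnegative. Hence $q_j\le2s_k^{2z_j}\le2s_k^2$. It follows that
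$$\sum_j q_j\xi_j^2\le\frac4{s_k^2}\sum_j q_jz_j^2\le8mM^2.$$
For $s_k\le1/2$ and $z\ge1$ we have $zs_k^{2z}\le s_k^2$. So $\bar z\le2ms_k^2$, which gives (6).

*Step 2: the effect of one trade.* Let $g=(g_1,\dots,g_m)$ be positive and Lipschitz on $Q$, and put $g'(s)=G_\pi(g(s),\rho(s))$. This is positive, and it is Lipschitz by Property 4. We claim that
$$\sum_j\pi_j\Psi(g'_j)\le\Big(1+\frac1n\Big)\sum_j\pi_j\Psi(g_j). \tag{7}$$

Fix $k$ and a point $s$ at which $g$ is differentiable and Property 4 supplies a forest. Write $\delta_j=\partial_k\ln g_j$ and $\delta'_j=\partial_k\ln g'_j$. For a pool $A$, let
$$V=\sum_{i\in A}\pi_ig_i,\qquad\bar\delta=\frac1V\sum_{i\in A}\pi_ig_i\delta_i.$$
By (3), $\pi_jg'_j=q_jV$ and $\delta'_j=\bar\delta+\xi_j$ for $j\in A$.

On $Q$ we have $|\lambda\xi_j|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Eq. (5) gives
$$\sum_{j\in A}q_je^{\pm\lambda\xi_j}\le1+8mM^2\lambda^2=1+\frac1n.$$
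By Jensen's inequality, therefore,
$$\sum_{j\in A}\pi_jg'_je^{\pm\lambda\delta'_j}\le\Big(1+\frac1n\Big)Ve^{\pm\lambda\bar\delta}\le\Big(1+\frac1n\Big)\sum_{i\in A}\pi_ig_ie^{\pm\lambda\delta_i}.$$
Sum over the pools, average over the sign and over $k$, and integrate. This proves (7).

*Step 3: the charge for a peak.* We claim that
$$N(v)\ge\Big(\frac\lambda{8d}\Big)^d\sup_Qv. \tag{8}$$
This is a form of Morrey's inequality. We include a proof, which is valid for any $0<\lambda\le1$.

Let $g$ be positive and Lipschitz, and put
$$p=2d,\qquad r=\lambda/p,\qquad\phi=g^{1/p},\qquad D=\sum_k|\partial_k\phi|=\frac\phi2\cdot\frac1d\sum_k|\partial_k\ln g|.$$
Convexity of $y^p$ and the bound $y^p\le p^p\cosh y$ give the $L^p(Q)$ estimates
$$\|\phi\|_p\le\Psi(g)^{1/p},\qquad\|D\|_p\le\frac{\Psi(g)^{1/p}}{2r}.$$

As $r\le1/2$, any $s\in Q$ lies in an axis-parallel cube $B\subseteq Q$ of side $r$. For almost every $z\in B$, the function $\phi$ is differentiable at almost every point of the segment from $s$ to $z$, and
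$$\phi(s)\le\phi(z)+r\int_0^1D(s+\tau(z-s))\,d\tau.$$
Average over $z\in B$. The point $s+\tau(z-s)$ is uniform on a cube of volume $(\tau r)^d$ inside $Q$. Hölder's inequality thus yields
$$\phi(s)\le r^{-1/2}\|\phi\|_p+r\int_0^1(\tau r)^{-1/2}\|D\|_p\,d\tau\le2r^{-1/2}\Psi(g)^{1/p}.$$
Hence $g(s)\le(4/r)^d\Psi(g)=(8d/\lambda)^d\Psi(g)$, which proves (8).

*Step 4: parameters outside $Q$.* For $s\in(0,1]^d$, define $\tilde s\in Q$ by $\tilde s_k=\max(s_k,\sigma)$. We claim that
$$G_\pi(h,\rho(\tilde s))\ge e^{-d/n}\,G_\pi(h,\rho(s)). \tag{9}$$
Keep $h\neq0$ fixed and raise the coordinates one at a time. Apply Property 4 on each segment. By (3) and (6), the logarithmic derivative of each holding is at least $-4ms_k$ almost everywhere. Each coordinate therefore lowers its logarithm by at most $2m\sigma^2=1/n$. This proves (9).

*Step 5: conclusion.* Take $\pi=(1,\dots,1)$, and choose any positive Lipschitz functions $g_j\ge h_{t-1,j}$. Property 1 gives $g'\ge u_t$. Applying (7) and taking the infimum over each $g_j$, we get
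$$\sum_j\pi_jN(u_{tj})\le\Big(1+\frac1n\Big)\sum_j\pi_jN(h_{t-1,j}). \tag{10}$$
Also $x_{tj}N(u_{tj})=N(h_{tj})$, and the initial amounts $N(1)/(mJ)$ total at most one dollar. By (1) and (10), the holdings (4) are affordable in every period.

Now take any band in $\mathcal B$ with any initial distribution, and write its matrix as $\rho(s)$ in some chart. Its initial holdings are at most $(1,\dots,1)$. By (9), Property 1 and induction on $t$, its final holdings are at most $e^dh_n(\tilde s)$. By (8), the final holdings of ENVELOPE are at least
$$\frac1{emJ}\Big(\frac\lambda{8d}\Big)^dh_n(\tilde s).$$
The theorem follows because $8ed/\lambda\le62\,dM\sqrt{mn}$. □

## 4. Analysis with commission

Commission removes money from the simulated bands in amounts that vary with $s$, and this can make their holdings steeper. The infimum in the definition of $N$ deals with this: a function that covers the holdings before such a loss still covers them afterwards.

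**Definition 2 (ENVELOPE$_c$).** The algorithm ENVELOPE$_c$ is given by Definition 1, with the simulated bands paying commission $c$.

**Theorem 2.** *For every commission $0\le c\le1$, ENVELOPE$_c$ can afford its trades, and*
$$\frac{\text{wealth of ENVELOPE}_c}{\text{wealth of best band in }\mathcal B}\ge\frac1{emJ\,\big(62\,dM\sqrt{mn}\big)^{d}}$$
*in every market of $m$ stocks and $n$ periods.*

**Proof:** To repeat Step 5, we need (10) for every $\pi\in[1,1+c]^m$, and we need (9) with $F$ in place of $G_\pi$.

For the first, let $g\ge h_{t-1}$ be positive and Lipschitz. By Properties 1 and 2,
$$u_t(s)=F(h_{t-1}(s),\rho(s))\le G_\pi(g(s),\rho(s))=g'(s).$$
So (7) gives (10) as before. Since $N$ does not depend on $\pi$, the same holdings satisfy all the inequalities in (1).

For the second, fix $h$ and choose $\pi$ giving equality in Property 2 at $(h,\rho(\tilde s))$. Then
$$F(h,\rho(\tilde s))=G_\pi(h,\rho(\tilde s))\ge e^{-d/n}G_\pi(h,\rho(s))\ge e^{-d/n}F(h,\rho(s)).$$
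The rest of Step 5 is unchanged. □

### 4.1. A matching lower bound

**Theorem 3.** *For every family $\mathcal B$ of dimension $d$ there is a constant $C$ with the following property. For every $n$, every $c\in[0,1]$ and every non-anticipating strategy, some market of $n$ periods has*
$$\frac{\text{wealth of the strategy}}{\text{wealth of best band in }\mathcal B}\le\frac C{n^{d/2}}.$$

**Proof:** We use the horse race markets $x_t=e_{j_t}$, whose behavior under commission was studied by Iyengar and Cover (2000). In these markets a band acts as a Markov chain.

Let $\gamma_{ii}=1$ and $\gamma_{ij}=1+c$ for $i\ne j$. Put $j_0=1$, and give the path $\mathbf j=(j_1,\dots,j_n)$ the weight $\Gamma(\mathbf j)=\prod_t\gamma_{j_{t-1}j_t}$. By (1), any $u$ affordable from $We_i$ satisfies $\sum_j\gamma_{ij}u_j\le W$. In the first period the corresponding sum is at most $2$. By induction, the strategy's final wealth $W(\mathbf j)$ satisfies
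$$\sum_{\mathbf j}\Gamma(\mathbf j)W(\mathbf j)\le2. \tag{11}$$

By (2), the band $\rho$ moves from $e_i$ to the holdings $(P_{ij}/\gamma_{ij})_j$, where
$$P_{ij}=\frac{\gamma_{ij}e^{-\rho_{ij}}}{\sum_k\gamma_{ik}e^{-\rho_{ik}}}.$$
Started at $e_1$, it therefore earns $P_\rho(\mathbf j)/\Gamma(\mathbf j)$, where $P_\rho$ is the law of the Markov chain with these transitions. By (11), the ratio on some path is at most $2/Z$, where
$$Z=\sum_{\mathbf j}\sup_{\rho\in\mathcal B}P_\rho(\mathbf j)\ge1.$$
It remains to show that $Z=\Omega(n^{d/2})$ for large $n$, uniformly in $c$.

Restrict to $\rho\in\mathcal B$ with $\|\rho\|_\infty\le1$. Then $P_{ij}\ge\kappa=1/(2e^2m)$. Let $n_{ij}$ count the transitions from $i$ to $j$, and let $n_i=\sum_jn_{ij}$. Each $n_{ij}-n_iP_{ij}$ is a sum of martingale differences, and their variances total at most $n$. Hence the event
$$E_\rho=\big\{|n_{ij}-n_iP_{ij}|\le\sqrt{2n}\ \text{ for all }i,j\big\}$$
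has $P_\rho$-probability at least $1/2$. On this event, once $n$ is large in terms of $m$,
$$n_j\ge\sum_in_{ij}-1\ge\kappa n-m\sqrt{2n}-1\ge\kappa n/2.$$

If $E_\rho$ and $E_{\rho'}$ meet, it follows that $|P_{ij}-P'_{ij}|\le4\sqrt2/(\kappa\sqrt n)$ for all $i,j$. Since $\rho_{ij}=\ln(\gamma_{ij}P_{ii}/P_{ij})$, this forces
$$\|\rho-\rho'\|_\infty<\frac{12}{\kappa^2\sqrt n}.$$
Our set of matrices has nonempty interior in a $d$-dimensional space. So it contains $\Omega(n^{d/2})$ points at mutual distance at least $12/(\kappa^2\sqrt n)$. Their events are disjoint, and each contributes at least $1/2$ to $Z$. □

### 4.2. Unknown number of periods

A single algorithm achieves a ratio $\Omega\big((\sqrt n\,\ln\ln n)^{-d}\big)$ for all $n\ge3$ at once. Let $\Psi^{(i)}$, $\lambda_i$ and $Q_i$ be the objects of Section 3 for $2^i$ periods, and let $\omega_i=1/(i(i+1))$. For positive, locally Lipschitz $g$ on $(0,1]^d$, put
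$$\Psi_t(g)=\int_{(0,1]^d}g+\sum_{i\ge1}\omega_i(1+2^{-i})^{-t}\,\Psi^{(i)}(g),\qquad N_t(v)=\inf_{g\ge v}\Psi_t(g).$$
Simulate all $s\in(0,1]^d$, and replace (4) by $N_t(u_{tj})/(2mJ)$.

We have $\Psi_0(1)\le2$. Eq. (7) and the identity $\pi\cdot g'=\pi\cdot g$ give
$$\sum_j\pi_j\Psi_t(g'_j)\le\sum_j\pi_j\Psi_{t-1}(g_j).$$
So the trades are affordable, as in Theorem 2.

At time $n$, take $i=\lceil\log_2n\rceil$ and $L=\ln(e/\omega_i)=O(\ln\ln n)$. For every real $y$,
$$\cosh(y/L)\le2e\,(1+e^{-L}\cosh y).$$
This is clear for $|y|\le L$, and otherwise follows from $|y|/L\le|y|-L+1$. Since $\omega_i(1+2^{-i})^{-n}\ge e^{-L}$, the quantity $2e\,\Psi_n(g)$ is at least the charge of $g$ on $Q_i$ with parameter $\lambda_i/L$. Step 3 now gives
$$N_n(v)\ge\frac1{2e}\Big(\frac{\lambda_i}{8dL}\Big)^d\sup_{Q_i}v.$$
Restricting the bands to $Q_i$ again costs a factor of at most $e^d$, and the stated ratio follows.

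## 5. Threshold-rebalanced portfolios

A threshold-rebalanced portfolio also has a no-trade region, but on leaving it the investor returns all the way to a target (Tunc et al., 2013). It is a special kind of semi-constant-rebalanced portfolio, that is, one which rebalances on some subset of the periods. Blum and Kalai showed that no strategy can compete with all such subsets, while Kozat and Singer (2011) gave guarantees that depend on the number of rebalancings. We show that a single threshold parameter already makes competition impossible. Thus Theorem 2 does not follow from counting parameters.

Take two stocks. Let $\mathrm{TRP}_\theta$ start at $e_1$ and rebalance to $(\frac12,\frac12)$ whenever one holding is more than $\theta$ times the other.

**Theorem 4.** *For every $c\in[0,1]$, every even $n$ and every non-anticipating strategy, some market of $n$ periods and some $\theta\in[16,32)$ have*
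$$\frac{\text{wealth of the strategy}}{\text{wealth of }\mathrm{TRP}_\theta}\le2\,(5/6)^{n/2}.$$

**Proof:** We build markets from blocks of two periods, while maintaining a half-open interval of thresholds. Initially it is $[16,32)$. Let $R$ be its current midpoint.

A block is labeled by $(a,b)\in\{1,2\}^2$. In its first period, stock $a$ has price relative $1$ and the other stock has $1/R$. In its second period the price relatives are $e_b$. We then keep the thresholds $\theta\ge R$ if $b=a$, and the thresholds $\theta<R$ otherwise.

Give the block the weight $\gamma_{ia}\gamma_{ab}$. Here $\gamma$ is as in Theorem 3, and $i$ is the stock that survived the previous block (initially $i=1$). The weight of a market is the product of the weights of its blocks.

For each market, choose a threshold in its final interval. That investor begins every block by rebalancing, which puts a fraction $1/(2+c)$ of its wealth in each stock. If $b=a$, it does not trade in mid-block, and its wealth is multiplied by $1/(2+c)$. If $b\ne a$, it does trade, and the factor is at least $1/(2+c)^2$. The weighted sum of these lower bounds over the four labels is
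$$1+\frac{1+c}{2+c}\ge\frac32.$$
So the weighted sum of these investors' wealths over all markets is at least $(3/2)^{n/2}$.

Suppose a non-anticipating strategy enters a block with $We_i$ and moves to $u$. By (1), its weighted wealth after the block, summed over the labels, is at most
$$\sum_a\gamma_{ia}\Big(u_a+\frac{(1+c)\,u_{3-a}}R\Big)\le\Big(1+\frac4R\Big)W\le\frac54W.$$
In the first block this bound holds with $W=2$. So the strategy's weighted sum over all markets is at most $2(5/4)^{n/2}$. Comparing the two sums proves the theorem. □

## 6. Application to independent markets

Without commission, some CRP is growth optimal in every independent, identically distributed market. With commission and two stocks, interval policies play this role (see Davis & Norman, 1990; Iyengar, 2005). Theorem 2 therefore gives a finite-time guarantee against all on-line strategies. The optimality of intervals is classical, but we prove the form that we need.

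**Theorem 5.** *Let $m=2$, and let $x_1,x_2,\dots$ be independent and identically distributed with $\mathrm E|\ln x_{tj}|<\infty$. Run ENVELOPE$_c$ on the family of all bands. For every measurable non-anticipating strategy, even one that knows the distribution,*
$$\mathrm E\ln(\text{wealth of ENVELOPE}_c)\ge\mathrm E\ln(\text{wealth of the strategy})-\ln n-15.$$

**Proof:** Let $\mathcal V$ be the set of concave functions $V$ on $\mathbb R_+^2\setminus\{0\}$ such that

- $V(\alpha h)=V(h)+\ln\alpha$ for $\alpha>0$, and $V(\frac12,\frac12)=0$;
- $V(u)\le V(h)$ whenever $u\neq0$ is affordable from $h$.

This set is convex and contains $\ln|h|$. For distributions $b$ and $b'$, the vector $b'/(1+c|b_1-b_1'|)$ is affordable from $b$. Hence
$$|V(b)-V(b')|\le\ln(1+c|b_1-b'_1|). \tag{12}$$
So $\mathcal V$ is compact under uniform convergence on distributions.

Put $U(u)=\mathrm E\,V(x_1\circ u)$, and let $V^+(h)$ be the maximum of $U(u)$ over nonzero $u$ affordable from $h$. The map $V\mapsto V^+-V^+(\frac12,\frac12)$ is continuous. It sends $\mathcal V$ into itself, because affordability is transitive and its graph is a convex cone. By Schauder's fixed point theorem, some $V\in\mathcal V$ satisfies $V^+=V+\eta$ for a constant $\eta$.

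Every strategy then has $\mathrm E\,V(h_n)\le V(h_0)+n\eta$, with equality for a *greedy* strategy that always maximizes $U$. By (12), no strategy exceeds the expected log wealth of a greedy one by more than $2\ln(1+c)$.

We next identify a greedy strategy. Let $a$ be the share of stock 1 after trading. Up to terms independent of $a$, a buyer and a seller of stock 1 maximize, respectively,
$$U(a,1-a)-\ln(1+ca)\qquad\text{and}\qquad U(a,1-a)-\ln(1+c(1-a)).$$
Each is the concave function $U$ along a monotonically parametrized segment, and so is unimodal. The second minus the first is nondecreasing, so they have maximizers $a^-\le a^+$. It is therefore greedy to move the share to the nearest point of $[a^-,a^+]$.

This strategy is a band. If an endpoint is $0$ or $1$, its wealth in each market is instead a limit of wealths of bands. In either case, Theorem 2 with $m=d=2$, $J=3$ and $M=1$ bounds its wealth by $12e\cdot124^2\,n$ times that of ENVELOPE$_c$.

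The wealth of ENVELOPE$_c$ is continuous in positive price relatives, by the monotonicity and homogeneity of $F$ and $N$, so we may take expectations. The theorem follows from $\ln(4\cdot12e\cdot124^2)<15$. □

For three or more stocks, we do not claim that some band is growth optimal. Theorems 1–3 hold for every $m$ and assume nothing about the market.

## References

Blum, A., & Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning, 35*, 193–205.

Cover, T.M. (1991). Universal portfolios. *Mathematical Finance, 1*(1), 1–29.

Cover, T.M., & Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory, 42*(2).

Davis, M.H.A., & Norman, A.R. (1990). Portfolio selection with transaction costs. *Mathematics of Operations Research, 15*(4).

*From statistical risk to trading regret under transaction costs* (2026). arXiv:2612.17402.

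Ibragimov, I.A., & Has'minskii, R.Z. (1981). *Statistical estimation: Asymptotic theory*. Springer.

Iyengar, G. (2005). Universal investment in markets with transaction costs. *Mathematical Finance, 15*(2).

Iyengar, G., & Cover, T.M. (2000). Growth optimal investment in horse race markets with costs. *IEEE Transactions on Information Theory, 46*(7).

Jouini, E., & Kallal, H. (1995). Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory, 66*(1).

Kozat, S.S., & Singer, A.C. (2011). Universal semiconstant rebalanced portfolios. *Mathematical Finance, 21*(2).

Ordentlich, E., & Cover, T.M. (1998). The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research, 23*(4).

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory, 30*(4).

Shtarkov, Y.M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission, 23*(3).

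Tunc, S., Donmez, M.A., & Kozat, S.S. (2013). Optimal investment under transaction costs: A threshold rebalanced portfolio approach. *IEEE Transactions on Signal Processing, 61*(12).
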